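# Optimal control of a stochastic SAIRS epidemic model with two saturated incidences: a critical price and an Airy law

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far should vaccination and isolation push down an epidemic in a random environment? We study this question for the stochastic SAIRS model of Zhang et al. (2024), with quadratic control costs, a price $P$ per infected person and a discount rate $r$. We assume small nondegenerate noise, positive baseline vaccination and imperfect isolation, and that a rare disease grows without control and declines under maximal control. The optimal policy then never eradicates the disease. There is a finite critical price below which the mean prevalence stays bounded away from zero as $r\to0$. Above it, the log-prevalence is of order $-r^{-1/3}$ and the optimal cost rate has a correction of exact order $r^{2/3}$. Under one further condition, which excludes at most countably many common shifts of the recovery rates, the correction is given by the first zero of the Airy function and the rescaled log-prevalence has a universal squared-Airy limit law.

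## 1 Introduction

An authority that can stop an epidemic must still decide whether stopping it is worth the cost. Asymptomatic transmission, waning immunity and environmental noise all bear on this decision. Ottaviano et al. (2022) analysed a deterministic SAIRS model with vaccination. Zhang et al. (2024) added saturation, disease deaths, white noise and two controls. Retaining the constant vaccination rate $\nu$ of the first paper, the controlled system is

$$
\begin{aligned}
dS&=[\Lambda-(1-u_2)FS-(\mu+\nu+u_1)S+\gamma R]\,dt+\sigma_1S\,dB_1,\\
dA&=[(1-u_2)FS-k_AA]\,dt+\sigma_2A\,dB_2,\\
dI&=[\alpha A-k_II]\,dt+\sigma_3I\,dB_3,\\
dR&=[\delta_AA+\delta_II+(\nu+u_1)S-(\gamma+\mu)R]\,dt+\sigma_4R\,dB_4,
\end{aligned}\tag{1}
$$

where
$$F=\frac{\beta_AA}{1+bA}+\frac{\beta_II}{1+bI},\qquad k_A=\alpha+\delta_A+\mu,\qquad k_I=\delta_I+\mu+d.$$
The state $X=(S,A,I,R)\in(0,\infty)^4$ counts susceptible, asymptomatic, symptomatic and recovered individuals. The $B_i$ are independent Brownian motions, $d\ge0$, and all other parameters are positive. Additional vaccination $u_1$ and isolation $u_2$ form a progressively measurable process in $U=[0,\bar u_1]\times[0,\bar u_2]$, with $\bar u_1>0$ and $0<\bar u_2<1$.

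Write $Z=A+I$ for the prevalence. For $P,Q_1,Q_2>0$ and $0<r\le1$, set
$$
q(u)=\tfrac12(Q_1u_1^2+Q_2u_2^2),\qquad J_r(u)=\mathbb E\int_0^\infty e^{-rt}[PZ+q(u)]\,dt,\qquad V_r=\inf_uJ_r(u).\tag{2}
$$
Equivalently, $J_r$ is the undiscounted cost up to an independent exponential horizon $\zeta$ of mean $1/r$.

Earlier work leaves the long-term behaviour of the optimally controlled epidemic open. Sharp threshold theorems, such as those of Du and Nhu (2018) and Hening et al. (2024), treat a fixed policy. Work on stochastic epidemic control has concentrated on optimality conditions and numerical methods (Lesniewski 2020; Tran and Yin 2021; Parkinson and Roy 2026). Zhang et al. use a fixed horizon, with additional susceptible and terminal costs, and suggest from simulations that optimal control may extinguish the disease.

Let $\lambda(u)$ be the growth rate of a rare infection under a constant control $u$, defined in Section 2. We assume

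- **(H1)** $0<\sigma_i^2<\mu/10$ for $i=1,\dots,4$;
- **(H2)** $\lambda(\bar u)<0<\lambda(0)$.

Under these assumptions we prove the following.

(i) For every $P$ and $r$, the optimally controlled system has an endemic stationary distribution, although the maximal control has a negative growth rate (Theorem 2).

(ii) There is a critical price $P_c\in(0,\infty)$. Below it, $\mathbb EZ(\zeta)$ stays bounded away from zero as $r\to0$. Above it, $-\ln Z(\zeta)$ is of order $r^{-1/3}$ (Theorem 3).

(iii) Suppose $P>P_c$ and two constants $a_\pm$ have a common value $a$. This equality excludes at most countably many common shifts of $\delta_A,\delta_I$ (Theorem 1). Then
$$rV_r=H_*+\omega\Big(\frac{p^2D^2}{2a}\Big)^{1/3}r^{2/3}+o(r^{2/3}),$$
where $-\omega\approx-2.338$ is the largest zero of the Airy function. The positive constants $H_*,p,D,a$ depend on neither $P$ nor $b$. Up to a scale factor, the limit law of $-r^{1/3}\ln Z(\zeta)$ has density proportional to $\mathrm{Ai}(y-\omega)^2$ (Theorem 3).

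The exponents come from a simple balance. Lowering $\ln Z$ to $-l$ requires an investment proportional to $l$, on which the interest is of order $rl$. Stopping the noise from undoing that investment costs about $l^{-2}$ per unit time. The two costs balance at $l\approx r^{-1/3}$.

The squared-Airy law is known for Brownian motion and random walks pressed against a wall (Ferrari and Spohn 2005; Ioffe et al. 2015). Ichihara (2015) studied how the value of an ergodic control problem depends on the strength of a potential, and Budhiraja et al. (2021) related ergodic control to Dirichlet eigenvalues. In (1), the controls are bounded and act in only two of four directions, so the usual logarithmic transformation does not linearise the problem. No wall is imposed either: we must prove that one emerges at every price above $P_c$. We use perturbed test functions (Papanicolaou et al. 1977; Evans 1989) and a duality argument in the manner of Donsker and Varadhan (1975).

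Section 2 gives the basic estimates. Section 3 studies the dynamics at low prevalence, and Section 4 solves the control problem. Section 5 gives an example, and Section 6 concludes.

## 2 Preliminaries

Assumption (H1) is in force throughout. Put
$$N=S+A+I+R,\quad x=\ln Z,\quad \langle x\rangle=\sqrt{1+x^2},\quad z=(\ln S,\ln R,\ln(A/I)).$$
The gradient $\nabla=(\partial_i)$ and all balls refer to the coordinates $(\ln S,\ln A,\ln I,\ln R)$, in which the diffusion matrix is constant and nondegenerate. Subscripts $A,I$ on a function denote ordinary partial derivatives. Let $L^u$ be the generator of (1), and let $\Gamma(f,g)=\sum_i\sigma_i^2\partial_if\partial_ig$ and $\Gamma(f)=\Gamma(f,f)$. Positive constants $C,c$ do not depend on the control or, except in Section 4.1, on $r$.

The *linearised system* is obtained from (1) by replacing $F$ with $0$ in the first equation and with $\beta_AA+\beta_II$ in the second, and deleting $\delta_AA+\delta_II$ from the fourth. Denote its generator by $L_0^u$. In this system, $z$ is itself a nondegenerate controlled diffusion, and $L_0^ux=g(z,u)$ does not depend on $x$. Both $|g|$ and $|L^ux|$ are at most $C(1+S)$.

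For a large constant $C_0$ and a small constant $\eta_0$, define
$$M^{20}=1+(Z/A)^{20}+(Z/I)^{20}+R^{-20}+C_0(N^{21}+S^{-420}),\qquad \rho_j=\frac{M^{20}}{(M+\eta_0\langle x\rangle)^{j}}.$$
Let $M_0(z)=\lim_{x\to-\infty}M\le M$. The functions $M_0$ and $M+|x|$ have compact sublevel sets in their respective state spaces, and $Z\le CM$. In logarithmic coordinates, the drift of $L_0^u$ is $O(M_0^2)$, and
$$
|(L^u-L_0^u)f|\le CZM^2|\nabla f|,\qquad |(L_0^u-L_0^{u'})f|\le C|u-u'|M_0^2|\nabla f|.\tag{3}
$$
Directly from the definitions, for $j=2,3,4$,
$$
cM^{16}\langle x\rangle^{-j}\le\rho_j\le M^{18},\qquad ZM^{14}\le C\rho_j,\qquad \rho_3/\rho_2\to0\ \text{ at infinity}.\tag{4}
$$
In particular, $\rho_3\le\eta\rho_2+C_\eta Z$ for every $\eta>0$.

**Lemma 1.** *For $u\in U$, $1\le k\le20$ and $j=2,3,4$,*
$$
L^uM^k\le C-cM^k,\qquad L_0^uM_0^k\le C-cM_0^k,\qquad L^u\rho_j\le C\langle x\rangle^{-j}-c\rho_j.\tag{5}
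$$

*Proof.* By (H1), $L^uN^{21}\le C-cN^{21}$. Since $F$ is bounded, $L^uS^{-420}\le CS^{-420}-cS^{-421}$. With $v=Z/A$ and $w=Z/I$,
$$
\begin{aligned}
L^uR^{-20}&\le CR^{-20}-cSR^{-21}\le-R^{-20}+CS^{-20},\\
L^uw^{20}&\le C(1+S)w^{20}-c(w-1)^2w^{19}\le-w^{20}+C(1+S)^{21},\\
L^uv^{20}&\le Cv^{20}-\frac{cS}{1+bI}(v-1)^2v^{19}\le-v^{20}+C\Big(1+\frac{1+bI}{S}\Big)^{20}.
\end{aligned}
$$
These estimates use $\nu>0$ and $\bar u_2<1$. By Young's inequality, each last term is at most $C(1+N^{21}+S^{-420})$. Taking $C_0$ large proves the first assertion for $k=20$, and concavity gives the smaller powers. Letting $x\to-\infty$ gives the second assertion.

As a function of $\mathcal V=M^{20}$, the weight $\rho_j$ has a decreasing elasticity $\partial\ln\rho_j/\partial\ln\mathcal V\in[4/5,1]$, so it is increasing and concave. The terms of Itô's formula with only $\mathcal V$-derivatives therefore sum to at most $C(\eta_0\langle x\rangle)^{-j}-c\rho_j$. Since $|\nabla\mathcal V|\le C\mathcal V$ and $|L^u\langle x\rangle|\le CM$, the other terms are at most $C\eta_0\rho_j$. Take $\eta_0$ small. ∎

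The lemma and the bound on $L^ux$ exclude explosion. For a stopping time $\tau$ of finite mean, write $\mathcal I_\tau(f)=\mathbb E\int_0^\tau f(X_t,u_t)\,dt$. Localisation and Fatou's lemma give
$$
\begin{gathered}
\sup_t\mathbb EM^k(X_t)\le CM^k(X_0),\qquad \mathbb EM^k(X_\tau)+c\,\mathcal I_\tau(M^k)\le M^k(X_0)+C\,\mathbb E\tau,\\
\mathbb E\rho_j(X_\tau)+c\,\mathcal I_\tau(\rho_j)\le\rho_j(X_0)+C\,\mathcal I_\tau(\langle x\rangle^{-j}).
\end{gathered}\tag{6}
$$
Thus Dynkin's formula holds at $\tau$ whenever $|L^uf|+|\nabla f|^2\le CM^{20}$. We also apply it to functions whose second derivatives are locally integrable to every power, using the Itô–Krylov formula (Krylov 1980).

Enlarge the filtration so that $\zeta$ is a stopping time, and let $m=r\mathcal I_\zeta$ be the law of $(X_\zeta,u_\zeta)$. Then
$$
m(L^uf)=r[m(f)-f(X_0)],\qquad m(M^{20})\le C,\qquad m(\rho_j)\le C[m(\langle x\rangle^{-j})+r].\tag{7}
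$$
Constants in estimates involving $m$ may depend on $X_0$.

**Lemma 2.** *Under any Borel feedback $u(z)$, the linearised process $z$ has a unique invariant law $\pi^u$. It has a positive density, and $\pi^u(M_0^{20})\le C$. If $f$ is Borel and $|f|\le M_0^k$, with $1\le k\le3$, then*
$$|\mathbb E_zf(z_t)-\pi^u(f)|\le Ce^{-ct}M_0^k(z),$$
*and $L_0^u\chi=\pi^u(f)-f$ has a strong solution with $|\chi|\le CM_0^k$ and $|\nabla\chi|\le CM_0^{k+2}$.*

*Proof.* The drift is locally bounded uniformly in $u$, so the transition density at time one is bounded below on compact sets, uniformly in $u$. This minorisation and (5) are the hypotheses of Harris' theorem (Hairer and Mattingly 2011), which gives the invariant law and the convergence estimate. Set $\chi=\int_0^\infty[\mathbb E_zf(z_t)-\pi^u(f)]\,dt$. The interior Sobolev estimate (Gilbarg and Trudinger 2001, Theorem 9.11), rescaled to a ball of radius $M_0^{-2}$, gives the gradient bound. ∎

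For a constant control, define $\lambda(u)=\pi^u(g(\cdot,u))$. This is the almost sure exponential growth rate of $Z$ in the linearised system.

Finally, we use the standard theorem on discounted control (Arapostathis et al. 2012, Section 3.5). For a nonexplosive, nondegenerate diffusion with drift control, compact control set, locally Lipschitz data and cost bounded below, a locally bounded value function is a $C^2$ solution of the Bellman equation, and a minimising feedback is optimal. Here $0\le V_r\le CM/r$, so
$$rV_r=PZ+\min_{u\in U}[L^uV_r+q(u)].$$
The minimiser $\hat u(X)$ is unique. Itô's formula, with uniform integrability from (6), gives
$$
\mathbb E\Big[\int_0^\tau e^{-rt}(PZ+q(u))\,dt+e^{-r\tau}V_r(X_\tau)\Big]\ge V_r(X_0)+\mathbb E\int_0^\tau e^{-rt}q(u-\hat u)\,dt.\tag{8}
$$
Letting $\tau=T\to\infty$ shows that every optimal control equals $\hat u(X_t)$ almost everywhere.

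## 3 Dynamical properties at low prevalence

### 3.1 The cost of zero growth

For $p>0$, let $H(p)=\inf_u\pi^u(q+pg)$, the infimum being over Borel feedbacks. This is a concave function.

**Lemma 3.** *There is a $C^3$ function $W=px+\varphi(z)$ with $|\varphi|\le CM_0$, $|\nabla\varphi|\le CM_0^3$ and $0<W_A\le p/A$, such that*
$$\min_{u\in U}[L_0^uW+q(u)]=H(p).\tag{9}$$

*Proof.* Let $v_r(z)$ be the discounted value of the cost $q+pg$ in the linearised system. Lemma 2 gives $|v_r-H(p)/r|\le CM_0$, and the same rescaled estimate gives $|\nabla v_r|\le CM_0^3$. By elliptic compactness, a subsequence of $v_r-H(p)/r$ converges to a solution $\varphi$ of (9). The Hamiltonian is locally $C^{1,1}$, so Schauder estimates give $\varphi\in C^3$.

We have $px+v_r=\inf_u\mathbb E[\int_0^\zeta q\,dt+px_\zeta]$. For a fixed control process, $(A,I)$ depends linearly and positively on its initial value. Hence $W_A,W_I\ge0$, while $AW_A+IW_I=p$. Differentiating (9) at its minimiser $u^*$ gives
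$$L_0^{u^*}W_A+\sigma_2^2AW_{AA}+[(1-u_2^*)\beta_AS-k_A]W_A+\alpha W_I=0.$$
A zero of $W_A$ would be a minimum, where the left side is at least $\alpha p/I>0$. Thus $W_A>0$. ∎

Let $w(z)$ be the unconstrained minimiser in (9), so that $u^*(z)$ is its projection onto $U$. The excess in (9) is
$$e(z,u):=L_0^uW+q(u)-H(p)=q(u-w)-q(u^*-w)\ge q(u-u^*).$$
Put $\pi=\pi^{u^*}$, $g^*=g(\cdot,u^*)$ and $\lambda_p=\pi(g^*)$. Solve $L_0^{u^*}\psi=\lambda_p-g^*$ by Lemma 2. Since $u^*$ is locally Lipschitz, $Y=x+\psi$ is $C^2$. The generator is affine in $u$, so
$$L_0^uY=\lambda_p+h(z)\cdot(u-u^*),\qquad |h|\le CM_0^5,\tag{10}$$
with $h$ continuous. Define the effective variance $D=\pi(\Gamma(Y))$.

To measure the cost of changing the growth rate, set
$$\Omega(z,s)=\min_{u\in U}[e+s\,h\cdot(u-u^*)].$$
Then $-Cs^2M_0^{10}\le\Omega\le0$, and the minimiser is the projection of $(w_i-sh_i/Q_i)_i$ onto $U$. For each $z$ there is $s(z)>0$ such that, for $0\le s\le s(z)$, the minimiser of $\Omega(z,\pm s)$ is $u^*+sk^\pm(z)$. Each $k_i^\pm$ is either $\mp h_i/Q_i$ or zero, and is nonzero only if $w_i=u_i^*$. For these $s$,
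$$e(z,u^*+sk^\pm)=\tfrac12s^2j_\pm,\qquad \Omega(z,\pm s)=-\tfrac12s^2j_\pm,\qquad j_\pm:=2q(k^\pm)=\mp h\cdot k^\pm.$$
Define $a_\pm=\pi(j_\pm)$. We shall use that
$$j_\pm^\eta(z):=\sup_{0<s\le\eta}\frac{-2\Omega(z,\pm s)}{s^2}\le CM_0^{10},\qquad \pi(j_\pm^\eta)\to a_\pm\quad(\eta\to0).\tag{11}$$

**Theorem 1.** *For every $p>0$, the numbers $D,a_+,a_-$ are positive. The function $H$ is $C^1$, with $H'(p)=\lambda_p$, and the right and left derivatives of $H'$ are $-a_+$ and $-a_-$.*

*Under (H2), $H$ has a unique maximiser $p>0$, and*
$$H_*:=H(p)=\min\{\pi^u(q):\pi^u(g)\le0\}>0.$$
*Among the recovery rates $(\delta_A+\kappa,\delta_I+\kappa)$ that are positive and satisfy (H2), all but countably many give $a_+=a_-$ at the maximiser.*

*Proof.* **Positivity.** Since $AY_A+IY_I=1$, we have $D\ge\sigma_2^2\sigma_3^2/(\sigma_2^2+\sigma_3^2)$. Next,
$$w_2=S(\beta_AA+\beta_II)W_A/Q_2,\qquad h_2=-S(\beta_AA+\beta_II)Y_A.$$
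By Lemma 3, $0<w_2<\bar u_2$ on $\mathcal O=\{A>I,\ S<S_1\}$ if $S_1$ is small. If $Y_A$ vanished throughout $\mathcal O$, then $Y-\ln I$ would depend only on $(S,R)$ there. For fixed $S,R$, this would give $\lambda_p=\alpha A/I+O(1)$ as $A/I\to\infty$, which is impossible. Hence $j_\pm\ge h_2^2/Q_2>0$ on an open set, and $a_\pm>0$.

**A family of feedbacks.** Given $\eta>0$, choose a bounded Borel set $E$ on which $s(z)$ is bounded below and for which $\pi(j_\pm1_E)\ge a_\pm/(1+\eta)$. With $\pm$ denoting the sign of $s$, define
$$u^{[s]}=u^*+\frac{|s|\,k^\pm1_E}{\pi(j_\pm1_E)},\qquad n_\pm=\frac{j_\pm1_E}{\pi(j_\pm1_E)}.$$
The functions $n_\pm$ are bounded and nonnegative, with $\pi(n_\pm)=1$. For $|s|\le s_0$, with $s_0$ small, $u^{[s]}$ takes values in $U$ and
$$
h\cdot(u^{[s]}-u^*)=-sn_\pm,\qquad e(z,u^{[s]})\le\frac{1+\eta}{2a_\pm}s^2n_\pm,\qquad M_0^7|u^{[s]}-u^*|\le C|s|.\tag{12}
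$$

**Expansion of $H$.** Integrating the definition of $e$ and (10) against $\pi^u$ gives
$$H(p+s)-H(p)-s\lambda_p=\inf_u\pi^u\big(e+s\,h\cdot(u-u^*)\big).$$
By Cauchy–Schwarz, only feedbacks with $\pi^u(e)=O(s^2)$ matter. For these, $\pi^u(f)\to\pi(f)$ whenever $|f|\le CM_0^{10}$. Indeed, for bounded $f$, the Poisson equation under $u^*$ and (3) give $|\pi^u(f)-\pi(f)|\le C\pi^u(|u-u^*|M_0^5)$. The general case follows by truncation.

By (11), the infimum is therefore at least $-a_\pm s^2/2+o(s^2)$. The feedback $u^{[a_\pm s]}$ gives the reverse inequality, since $\eta$ in (12) is arbitrary. Thus $H'(p)=\lambda_p$. By concavity, $H'(p+s)$ lies between the slopes of the chords joining $p+s$ to $p+(1\pm\eta)s$. Letting $s\to0$ and then $\eta\to0$ gives its one-sided derivatives.

**The maximiser.** Solve $L_0^0\psi_0=\lambda(0)-g(\cdot,0)$. By (3),
$$L_0^u(x+\psi_0)\ge\lambda(0)-C|u|M_0^5.\tag{13}$$
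Hence $p\lambda(0)-Cp^2\le H(p)\le p\lambda(0)$. Also $H(p)\le q(\bar u)+p\lambda(\bar u)\to-\infty$. So $H$ has a positive maximum, attained only once because $a_\pm>0$. There $\lambda_p=0$ and $\pi(q)=H_*$. Any feedback with $\pi^u(g)\le0$ has $\pi^u(q)\ge H(p)$, which proves the formula for $H_*$.

**Exceptional parameters.** Shifting both recovery rates by $\kappa$ leaves the dynamics of $z$ unchanged and replaces $g$ with $g-\kappa$. The functions $a_\pm(p)$ are unchanged, and the new maximiser solves $H'(p)=\kappa$. A real function has unequal one-sided derivatives at only countably many points. The exceptional $\kappa$ thus lie in the image of a countable set under $H'$. ∎

From now on, assume (H2) and let $p$ be the maximiser, so that $\lambda_p=0$.

### 3.2 Averaging and a Hardy inequality

**Lemma 4.** *Let $f_0(z)$ be bounded and Borel, with $\pi(f_0)=D/2$. There is $\chi(z)=O(M_0^3)$ such that, for every smooth $G(x)$, the function $\widetilde G=G+G'\psi+G''\chi$ satisfies*
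$$
\begin{aligned}
L^u\widetilde G={}&G'h\cdot(u-u^*)+f_0G''+O\big(M_0^7|u-u^*||G''|\big)\\
&+O\Big(M^7\big[|G'''|+|G''''|+Z(|G'|+|G''|+|G'''|)\big]\Big).
\end{aligned}\tag{14}
$$

*Proof.* Let $f_1=\frac12\Gamma(x)+g^*\psi+\Gamma(x,\psi)=O(M_0^3)$. From $\pi(L_0^{u^*}\psi^2)=0$ we get $2\pi(g^*\psi)=\pi(\Gamma(\psi))$, so $\pi(f_1)=D/2$. Solve $L_0^{u^*}\chi=f_0-f_1$, with $\nabla\chi=O(M_0^5)$. The product rule gives
$$L_0^{u^*}\widetilde G=f_0G''+\big[\tfrac12\psi\Gamma(x)+g^*\chi+\Gamma(x,\chi)\big]G'''+\tfrac12\chi\Gamma(x)G''''.$$
Now apply (3), using $\nabla\widetilde G=G'\nabla Y+G''(\psi\nabla x+\nabla\chi)+G'''\chi\nabla x$. ∎

Unless stated otherwise, we take $f_0=D/2$. Set
$$\varepsilon=r^{1/3},\qquad y=-\varepsilon x.$$

**Lemma 5.** *Suppose a family of controls satisfies $m(e)=O(\varepsilon^2)$. Then, for $v\in C_c^\infty(0,\infty)$,*
$$\varepsilon^{-1}m\big(v(y)\,h\cdot(u-u^*)\big)=\tfrac D2m(v'(y))+o(1).\tag{15}$$
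*For $v\in C_c(0,\infty)$ and Borel $f=O(M_0^{10})$,*
$$m(v(y)f(z))=m(v(y))\,\pi(f)+o(1).\tag{16}$$

*Proof.* On the support of $v$, we have $Z\le e^{-c/\varepsilon}$. For (15), take $G'=\varepsilon v(y)$ with $G$ uniformly bounded. By (7), $m(L^u\widetilde G)=O(\varepsilon^3)$. The errors in (14) also integrate to $O(\varepsilon^3)$, by Cauchy–Schwarz.

For (16), first let $v$ be smooth and $f$ bounded, and solve $L_0^{u^*}\chi_f=\pi(f)-f$. Then
$$L^u(v\chi_f)=v\,(\pi(f)-f)+O\big(M^5(\varepsilon+|u-u^*|)\big),$$
and (7) gives the claim. Uniform approximation of $v$ and truncation of $f$ finish the proof. ∎

Define the adjusted running cost
$$\xi_P=PZ+q(u)-H_*+L^uW=e+PZ+\mathcal R,\qquad \mathcal R=(L^u-L_0^u)W.$$
By (3) and (4), $|\mathcal R|\le CZM^5\le C\rho_3$. Applying (7) to $W$ gives, uniformly over controls,
$$rJ_r(u)=H_*+m(\xi_P)+\varepsilon^2p\,m(y_+)+O(r),\tag{17}$$
where $y_+=\max(y,0)$.

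**Lemma 6.** *There are constants $C,C_1$, independent of $P$, such that every control satisfies*
$$m(\rho_2)\le C[m(e+Z)+r],\tag{18}$$
$$m(\xi_P)\ge\tfrac12m(e)+(P-C_1)m(Z)-Cr.\tag{19}$$

*Proof.* Take a smooth $G$ equal to $-\ln|x|$ for $x\le-1$ and constant for $x\ge0$. For $0<\eta<1$, (14), (4) and Young's inequality give
$$\eta L^u\widetilde G\ge\tfrac12\eta D\langle x\rangle^{-2}-e-C\eta^2\rho_2-C\rho_3.$$
Since $\widetilde G\le CM^3$, (7) yields
$$c\eta\,m(\rho_2)\le m(e)+C\eta^2m(\rho_2)+Cm(\rho_3)+Cr.$$
Fix $\eta$ small, and then use $\rho_3\le\eta'\rho_2+C_{\eta'}Z$ with $\eta'$ small. This proves (18). The same bound on $\rho_3$ now gives $m(|\mathcal R|)\le\frac12m(e)+C_1m(Z)+Cr$, which proves (19). ∎

### 3.3 Return to a compact set

The next lemma says that returning from arbitrarily low prevalence has bounded adjusted cost.

**Lemma 7.** *Fix $P$. There are a compact set $K_0$ and a constant $C$ with the following property. For every compact $K'$, some feedback brings the process from each $X_0\in K'$ to $K_0$ at a time $\tau$ with*
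$$\mathbb E\tau\le C_{K'},\qquad \mathcal I_\tau(|\xi_P|)\le C(1+\rho_3(X_0)).$$

*Proof.* Use $u=u^{[-s]}$ with $s>0$ small. Take $G=-|x|^{-1/2}$ for $x\le-1$, smooth and constant for $x\ge0$. Both $G'$ and $G''$ are negative for $x\le-1$. By (12) and (14),
$$L^u\widetilde G\le-c\langle x\rangle^{-5/2}+C\rho_3,$$
uniformly in small $s$. Also $|\widetilde G|\le C(1+\rho_3)$. For large $C'$, the function $\Theta=\widetilde G+C'(1+\rho_3)$ is therefore nonnegative, and
$$L^u\Theta\le-c\langle x\rangle^{-5/2}-2\rho_3+C\langle x\rangle^{-3}.$$
This is at most $-\rho_3$ outside a compact set $K_0$ independent of $s$. If $\tau$ is the hitting time of $K_0$, it follows that $\mathcal I_\tau(\rho_3)\le C(1+\rho_3(X_0))$. This bounds the contribution of $PZ+|\mathcal R|$.

Solve $L_0^{u^*}\chi_-=1-n_-$. By (3), (10) and (12),
$$L^u(Y+s\chi_-)\ge s-Cs^2-C\rho_3.$$
Since $Y+s\chi_-\le CM$, Dynkin's formula at $\tau\wedge T$ and the first bound in (6) show that $s\,\mathbb E\tau$ is bounded on $K'$, uniformly in small $s$. Hence $\mathcal I_\tau(e)\le Cs^2\mathbb E\tau\le1$ once $s$ is small enough, depending on $K'$. ∎

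## 4 Stochastic optimal control

### 4.1 Persistence and stationary distribution

**Theorem 2.** *Assume (H1) and (H2). For every $P>0$ and $0<r\le1$, the optimally controlled system has a unique ergodic stationary distribution on $(0,\infty)^4$. In particular, $t^{-1}\int_0^tZ\,ds$ converges almost surely to a positive constant.*

*Proof.* Under $u=0$, the increment $x_t-x_0$ is bounded in probability for each $t$, uniformly over initial states with $M$ bounded. Also $\mathbb EZ_t^2$ is uniformly bounded. Thus $V_r\le J_r(0)\to0$ as $x_0\to-\infty$, locally uniformly in $z$.

For bounded $z$ and $x\le0$, the Bellman equation gives $|\sum_i\sigma_i^2\partial_i^2V_r|\le C(|\nabla V_r|+V_r+Z)$. Interior estimates imply $\nabla V_r\to0$, and hence $\hat u\to0$, in the same limit.

The function $\Theta=\eta M^{20}-x-\psi_0$ tends to infinity at infinity. By (3), (5) and (13),
$$L^{\hat u}\Theta\le C\eta-c\eta M^{20}-\lambda(0)+CM^5(|\hat u|+Z).$$
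Fix $\eta$ small. The right side is at most $-\lambda(0)/2$ when $M$ is large, and also when $M$ is bounded and $x$ is sufficiently negative. A nondegenerate diffusion with such a Lyapunov function is positive recurrent and ergodic (Khasminskii 2012, Chapters 3–4). Finally, $Z$ is integrable by (5). ∎

### 4.2 The critical price and the Airy law

For $a>0$, define
$$\theta(a)=\Big(\frac{D^2}{2ap}\Big)^{1/3},\qquad \mathcal E(a)=\omega p\,\theta(a),\qquad f_a(y)=\mathrm{Ai}\Big(\frac y{\theta(a)}-\omega\Big).$$
The function $f_a$ is positive on $(0,\infty)$, vanishes at zero, and satisfies
$$-\frac{D^2}{2a}f_a''+pyf_a=\mathcal E(a)f_a.\tag{20}$$

**Theorem 3.** *Assume (H1) and (H2). There is $P_c\in(0,\infty)$ such that the following hold for every initial state as $r\to0$.*

*(i) If $P<P_c$, then $\limsup rV_r<H_*$, and $\liminf\mathbb EZ(\zeta)>0$ under the optimal control.*

*(ii) If $P>P_c$, then*
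$$\mathcal E(\max a_\pm)\le\liminf\frac{rV_r-H_*}{r^{2/3}}\le\limsup\frac{rV_r-H_*}{r^{2/3}}\le\mathcal E(\min a_\pm).$$
*Under the optimal control, $\mathbb EZ(\zeta)=O(r^{2/3})$. The laws of $-r^{1/3}\ln Z(\zeta)$ are tight, and all their limit points are carried by $(0,\infty)$.*

*(iii) If $P>P_c$ and $a_+=a_-=a$, then $rV_r=H_*+\mathcal E(a)r^{2/3}+o(r^{2/3})$. Under any controls with $J_r=V_r+o(r^{-1/3})$, the variable $-r^{1/3}\ln Z(\zeta)/\theta(a)$ converges in law to the density*
$$\frac{\mathrm{Ai}(y-\omega)^2}{\mathrm{Ai}'(-\omega)^2},\qquad y>0.$$

We first construct a good feedback. We then show that, above $P_c$, nothing is gained to order $\varepsilon^2$ by letting the prevalence become large.

**Lemma 8.** *For every $P$, $\limsup\varepsilon^{-2}(rV_r-H_*)\le\mathcal E(\min a_\pm)$.*

*Proof.* Put $a=\min a_\pm$ and fix $\eta>0$, which we also use in (12). By approximating $f_a$, choose a smooth $f>0$ on $(0,\infty)$, proportional to $y^2$ on $(0,y_0]$ and to $e^{-y}$ on $[y_1,\infty)$, such that
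$$\int f^2\,dy=1,\qquad\int\Big(\frac{D^2}{2a}f'^2+pyf^2\Big)dy\le\mathcal E(a)+\eta.$$
Fix $l\ge\max(1,2D/s_0)$ and use the feedback
$$u=u^{[s(x)]}(z),\qquad s(x)=\varepsilon D\frac{f'(y)}{f(y)}\ \text{ for }x\le-l,\qquad s(x)=0\ \text{ for }x>-l.$$
We have $s(x)=2D/|x|$ on $[-y_0/\varepsilon,-l]$ and $|s(x)|\le C\varepsilon$ to the left of that interval. The feedback is thus admissible for small $\varepsilon$.

**Step 1: high prevalence is rare.** Take a smooth positive $G$ equal to $1/|x|$ for $x\le-1$ and constant for $x\ge0$. Use $f_0=Dn_+-D/2$ in Lemma 4. On $[-y_0/\varepsilon,-l]$, the two main terms of (14) sum to exactly $-D|x|^{-3}$. To the left they are $O(\varepsilon^3)$, and to the right they are $O(Z)$. All the errors are $O(\rho_4+\varepsilon^3)$. For large $C'$, the function $\Theta=\widetilde G+C'\rho_4$ therefore satisfies
$$
L^u\Theta\le-D\langle x\rangle^{-3}-\rho_4+C\langle x\rangle^{-4}+C\varepsilon^3\le-\tfrac D2\langle x\rangle^{-3}+C1_K+C\varepsilon^3,\tag{21}
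$$
with $K$ compact and independent of $\varepsilon$. We may also require $\Theta>0$, because
$$|\widetilde G-G|\le CM^3\langle x\rangle^{-2}\le G/2+CM^9\langle x\rangle^{-4}.$$

Since $\Theta\to0$ as $x\to-\infty$ with $z$ fixed, there is a ball $\mathcal B$ on which $\Theta<\frac12\min_K\Theta$. Choose a smooth, concave, nondecreasing $\Xi$ that is the identity below $\frac12\min_K\Theta$ and is constant above $\min_K\Theta$. Then $L^u\Xi(\Theta)\le-c1_{\mathcal B}+C\varepsilon^3$, so $m(\mathcal B)\le C\varepsilon^3$.

By Girsanov's theorem, a process starting in $K$ spends mean time at least $c$ in $\mathcal B$ during the next unit of time, whatever the control. Hence $m(K)\le Cm(\mathcal B)$. Now (21) and (7) give $m(\rho_3)\le C\varepsilon^3$. Consequently, for $0<\delta<y_0$,
$$
m(Z+|\mathcal R|)\le C\varepsilon^3,\qquad m(y\le\delta)\le C(\delta+\varepsilon)^3,\qquad m(e1_{\{y\le\delta\}})\le C(\delta+\varepsilon)\varepsilon^2.\tag{22}
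$$
In particular, $m(e)=O(\varepsilon^2)$.

**Step 2: very low prevalence is rare.** Take $G=\Psi(y)$, where $\Psi$ is smooth and convex, vanishes for $y\le y_1$, and has $\Psi''=y^2$ for large $y$. Use $f_0=Dn_--D/2$. Since $s(x)=-\varepsilon D$ for $y\ge y_1$, (14) gives
$$\varepsilon^{-2}L^u\widetilde G=Dn_-(\Psi''-\Psi')-\tfrac D2\Psi''+O\big(\varepsilon\Psi''+\varepsilon M^7(1+y_+)\big)\le CM^{14}-cy_+^2.$$
Young's inequality gives $\widetilde G\ge-CM^6$. Formula (7) applies to $\widetilde G$, since $|L^ux|\le CM$ implies $m(|x|^{20})<\infty$. It follows that $m(y_+^2)\le C$.

**Step 3: the limit.** Every limit point $\Pi$ of the laws of $y$ is a probability on $(0,\infty)$. By (12) and Lemma 5,
$$\int\Big(v'+2\frac{f'}fv\Big)d\Pi=0\qquad\text{for all }v\in C_c^\infty(0,\infty).\tag{23}$$
This says that $f^{-2}\Pi$ has zero distributional derivative, so $\Pi=f^2dy$. By (12), (16), (22) and Step 2,
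$$\limsup\varepsilon^{-2}m(\xi_P)\le(1+\eta)\frac{D^2}{2a}\int f'^2\,dy,\qquad m(y_+)\to\int yf^2\,dy.$$
Substitute these in (17) and let $\eta\to0$. ∎

**Lemma 9.** *For every $P$, the oscillation of $V_r$ on each compact set is bounded uniformly in $r$. If $\limsup rV_r\ge H_*$, then for each compact $K$,*
$$\mathcal I_\tau(\xi_P)\ge-C_K-C\,\mathbb E\rho_3(X_\tau)\tag{24}$$
*for all $X_0\in K$, all controls and all stopping times of finite mean.*

*Proof.* Let $\mathcal B$ be a closed ball containing $K\cup K_0$ in its interior. By (8) and Lemma 7, $\max_{\mathcal B}V_r\le\max_{K_0}V_r+C_K$. The nonnegative function $\max_{\mathcal B}V_r-V_r$ solves a linear elliptic equation in $\mathcal B$ whose coefficients and right side are bounded uniformly in $r$. Its minimum on $K_0$ is at most $C_K$. The inhomogeneous Harnack inequality (Gilbarg and Trudinger 2001, Theorems 9.20 and 9.22) bounds it on $K\cup K_0$, proving the first claim.

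For (24), suppose first that $\tau$ is bounded and that the process stays in a compact $K'$ until $\tau$. Continue with the feedback of Lemma 7 until the process reaches $K_0$, at time $\tau'$. By (8) and the oscillation bound,
$$V_r(X_0)\,\mathbb E(1-e^{-r\tau'})\le\mathcal I_{\tau'}(PZ+q)+C_K.$$
Letting $r\to0$ along a suitable sequence gives $\mathcal I_{\tau'}(PZ+q-H_*)\ge-C_K$. Dynkin's formula for $W$ turns this into $\mathcal I_{\tau'}(\xi_P)\ge-C_K$. Subtracting the return cost in Lemma 7 proves (24), with constants independent of $K'$. General $\tau$ follow by localisation, since (6) gives domination and uniform integrability. ∎

**Lemma 10.** *Suppose $\limsup rV_r\ge H_*$ at the price $P'$. For every $\eta>0$ there is $l$ such that every control satisfies*
$$m\big(e1_{\{x\ge-l\}}+P'Z+\mathcal R\big)\ge-\eta\,m(e+Z)-C_\eta r.$$

*Proof.* By (4), choose a compact $K$ outside which $|\mathcal R|\le\eta\rho_2$. Take $l$ so large that $x>-\sqrt l$ on $K$. Define successive *visits*: each begins when the process hits $K$, and ends when $x$ next reaches $-l$, or at $\zeta$ if that comes first. Let $\mathcal N$ be the number of visits that end at $-l$ before $\zeta$.

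During visits the integrand in the lemma equals $\xi_{P'}$. At other times it is at least $-\eta\rho_2$. Apply (24) conditionally to each visit. At an endpoint with $x=-l$ we have $\rho_3\le\rho_2/(\eta_0l)$, and (6) bounds the expected sum of these values of $\rho_2$ by $C_K(1+\mathbb E\mathcal N)+C\mathcal I_\zeta(\rho_2)$. At most one visit ends at $\zeta$, and $\mathbb E\rho_3(X_\zeta)\le C$. Therefore
$$
\mathcal I_\zeta\big(e1_{\{x\ge-l\}}+P'Z+\mathcal R\big)\ge-\Big(\eta+\frac Cl\Big)\mathcal I_\zeta(\rho_2)-C_K(1+\mathbb E\mathcal N).\tag{25}
$$

To bound $\mathcal N$, choose $G$ with values in $[0,1]$, equal to $0$ for $x\ge-\sqrt l$ and to $1$ for $x\le-l$. Taking a fixed smooth function of $\ln|x|/\ln l$ in between gives $|G^{(j)}|\le C\langle x\rangle^{-j}/\ln l$ for $1\le j\le4$. Hence (14) gives
$$|L^u\widetilde G|\le\frac C{\ln l}(e+\rho_2).$$
The function $\widetilde G$ is $0$ on $K$, is $1$ on $\{x=-l\}$, and is at least $-CM^3$ everywhere. Summing Dynkin's formula over the visits yields
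$$\mathbb E\mathcal N\le C+\frac C{\ln l}\,\mathcal I_\zeta(e+\rho_2).$$
Insert this in (25), take $l$ large and multiply by $r$. By (18), the result is the claimed inequality with $C\eta$ in place of $\eta$, where $C$ does not depend on $\eta$. ∎

*Proof of Theorem 3.* Define
$$P_c=\sup\{P:\limsup_{r\to0}rV_r<H_*\}.$$
By Lemma 9, this does not depend on the initial state. The control $u=0$ gives $rV_r\le CP$, so $P_c>0$. Equations (17) and (19) give $P_c\le C_1$.

If $P<P_c$, then $\limsup rV_r<H_*$ by monotonicity in $P$. The same two equations give $rV_r\ge H_*-C_1m(Z)-Cr$ under the optimal control. This proves (i).

Let $P>P_c$ and choose $P'\in(P_c,P)$. By Lemma 10,
$$m(\xi_P)\ge m(e1_{\{x<-l\}})+(P-P')m(Z)-\eta\,m(e+Z)-C_\eta r.\tag{26}$$
Add $(P-P')/(2C_1)$ times (19) and take $\eta$ small. This gives
$$m(e+Z)\le Cm(\xi_P)+C'r.$$

Consider any controls with $rJ_r\le H_*+O(\varepsilon^2)$. By Lemma 8, these include the optimal controls. From (17) and (18),
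$$m(e+Z)=O(\varepsilon^2),\qquad m(|y|)\le C,\qquad m\big((\varepsilon^2+y^2)^{-1}\big)\le C.$$
Since $y\ge-C\varepsilon M$, every limit point $\Pi$ of the laws of $y$ is a probability on $(0,\infty)$, with
$$\int(y+y^{-2})\,d\Pi<\infty.\tag{27}$$

Pass to a sequence along which these laws converge to $\Pi$ and $\varepsilon^{-2}(rJ_r-H_*)$ converges to a number $\mathcal J$. Let $v\in C_c^\infty(0,\infty)$. For fixed $l$ and small $\varepsilon$, the support of $v(y)$ lies in $\{x<-l\}$, so
$$e1_{\{x<-l\}}\ge\Omega(z,\varepsilon v)-\varepsilon v\,h\cdot(u-u^*).$$
Put $a=\max a_\pm$. By (11) and Lemma 5,
$$\liminf\varepsilon^{-2}m(e1_{\{x<-l\}})\ge-\tfrac12\int(av^2+Dv')\,d\Pi.$$
Insert this in (26) and (17), and let $\eta\to0$. We obtain
$$\mathcal J\ge\Phi(v):=\int\Big(py-\frac a2v^2-\frac D2v'\Big)d\Pi.\tag{28}$$

Let $v_0=(D/a)f_a'/f_a$. The zero of $f_a$ at the origin is simple, and the Airy asymptotics at infinity give $v_0^2+|v_0'|\le C(y+y^{-2})$. By (27), cutting off at both ends and using dominated convergence extends (28) to $v_0+v$ for every $v\in C_c^\infty(0,\infty)$. By (20), the integrand of $\Phi(v_0)$ is
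$$py-\frac{D^2}{2a}\frac{f_a''}{f_a}=\mathcal E(a).$$
Thus $\mathcal J\ge\mathcal E(a)$. Together with Lemma 8, this proves (ii).

Under the hypotheses of (iii), $\mathcal J=\mathcal E(a)=\Phi(v_0)$. Hence $\Phi(v_0+v)\le\Phi(v_0)$ for all test functions $v$, and the first variation vanishes:
$$\int\Big(av_0v+\frac D2v'\Big)d\Pi=0.$$
This is (23) with $f=f_a$, so $\Pi$ is proportional to $f_a^2\,dy$. All limit points therefore agree. The identity $\int_{-\omega}^\infty\mathrm{Ai}^2=\mathrm{Ai}'(-\omega)^2$ gives the normalisation. ∎

## 5 An example

Assumption (H2) can be checked without simulation. Under $u=0$, the stationary mean of $S$ in the linearised system is
$$\bar S=\frac{\Lambda(\gamma+\mu)}{\mu(\gamma+\mu+\nu)},$$
and additional vaccination lowers it. Averaging the drifts of $\ln A$ and $\ln Z$ gives
$$\lambda(0)\ge\beta_A\bar S-k_A-\tfrac12\sigma_2^2,\qquad \lambda(\bar u)\le(1-\bar u_2)\max(\beta_A,\beta_I)\bar S-\min(\delta_A+\mu,k_I).$$

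**Example 1.** Take $\Lambda=20$, $\mu=0.02$, $\nu=0.01$, $\gamma=\alpha=0.5$, $\beta_A=\beta_I=10^{-3}$, $b=0.2$, $d=0.0027$, $\sigma_i=0.04$ and $\bar u=(1,0.9)$. Let $\delta_A=\delta_I=\delta\in[0.1,0.4]$. Then $\sigma_i^2=0.0016<\mu/10$ and $\bar S\approx981$, so $\lambda(0)>0.06$ and $\lambda(\bar u)<-0.02$. For any $Q_1,Q_2>0$, Theorems 2 and 3(i)–(ii) apply to every such $\delta$. Theorem 3(iii) applies to all but countably many of them.

## 6 Conclusion

Under (H1) and (H2), the discounted optimal policy for (1) never eradicates the disease. Below a critical price, even a very patient planner accepts a mean prevalence bounded away from zero. Above that price, the limiting cost rate is the least cost of holding the growth rate at zero, and the prevalence is of size $\exp(-\Theta(r^{-1/3}))$. When $a_+=a_-$, its logarithm follows the squared-Airy law. A further increase in the price then changes neither this law nor the first two terms of the cost.

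We have not determined the behaviour at $P=P_c$, or whether $a_+\ne a_-$ ever occurs. The constant in (H1) was chosen to keep the moment estimates simple. Finally, (1) treats the population as a continuum. In a finite population, the last infected individual may recover before the Airy scale is reached, and the crossover between these two regimes remains open.
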